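# Quotient Stochastic Gradient Descent Is an Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient SGD, also known as $\mathcal G$-SGD, trains a ReLU network by running SGD on the values of its skeleton paths. It fixes one sign per hidden node by design and imposes no other constraint. We ask which of the remaining signs it can change, and which problem it therefore solves. We show that minibatch noise builds a barrier in front of every weight that lies on at least two skeleton paths. With learning rate $\eta$, the weight is held at least order $\eta^{1/3}$ away from zero, and the barrier becomes harder to cross as $\eta\to0$. Under boundedness and nondegeneracy conditions, we prove at every depth that Quotient SGD converges almost surely to the KKT points of a sign-constrained problem. We give a rate and identify the barrier exactly: it is an inverse square whose coefficient is proportional to the learning rate. The limit need not be a critical point, even where the loss is smooth and strongly convex. No choice of skeleton paths removes all the barriers.

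## 1 Introduction

Rescaling a hidden node does not change the function computed by a ReLU network. To remove this redundancy, the paper *Optimization of ReLU Neural Networks using Quotient Stochastic Gradient Descent* (Anonymous) uses the values of certain *skeleton paths* as coordinates and runs SGD on them. The method was published as $\mathcal G$-SGD (Meng et al. (2019)). It freezes the signs of $H$ skeleton weights, where $H$ is the number of hidden nodes. The other signs are meant to be learned, including those of the skeleton weights in the first layer.

This work asks whether they can be learned. When a first-layer skeleton weight is zero, the network is perfectly ordinary, but the skeleton coordinates degenerate. We call this set a *wall*. Walls have measure zero, so one might expect a noisy discrete algorithm to step over them. We prove that the noise prevents it from doing so.

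First, we derive an exact identity for one step of the algorithm. It shows that noise repels a weight $a$ from its wall with a force of order $\eta/|a|^3$. In a bounded region with nondegenerate noise, the signs then persist for $\exp(c\eta^{-2/3})$ steps. For arbitrary skeleton paths, the same mechanism acts on exactly those edges that lie on two or more of the paths. At width $h$ there are always at least $H+h$ such edges.

Second, we determine what the algorithm converges to. Its limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions for minimizing the loss with these additional signs fixed. After $T$ steps the average squared KKT residual is $\tilde O(T^{-1/4})$. A weight pressed against its wall satisfies
$$|a_t|^3/\eta_t\to\Sigma/(2\lambda),$$
where $\lambda$ is its Lagrange multiplier and $\Sigma$ is an explicit second moment of the minibatch gradient.

Finally, we show that the constraints matter. They make the algorithm fail on a single neuron. At every depth there are problems on which, near a global minimizer, only one of the $2^h$ initial sign patterns leads to a critical point. All proofs are in the Appendix.

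## 2 Backgrounds

### 2.1 Quotient SGD

Consider a bias-free ReLU network with $L\ge2$ weight layers, $d$ inputs, $d'\ge2$ outputs and $h$ nodes in each hidden layer, so that $H=(L-1)h$. The Skeleton Method selects $h$ input–output paths, the $j$-th passing through node $j$ of every hidden layer. We call them *strands*. Their edges are the skeleton edges, and a skeleton path is a path with at most one other edge.

The skeleton weights in layers $2,\dots,L$ are never updated, and by rescaling we take them to be $\pm1$. The remaining weights form a vector $x=(u,a,b)$, where

- $a_j\in\mathbb R$ is the first-layer weight of strand $j$;
- $b_j$ is the vector of non-skeleton weights on edges leaving the hidden nodes of strand $j$;
- $u$ is the vector of non-skeleton weights in the first layer.

Up to fixed signs, which do not affect gradient descent, the skeleton path values are the entries of $u$ and of the blocks $(a_j,a_jb_j)$.

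Let $F(x)$ be the loss and $g=g(x,S)$ the gradient on a minibatch $S$. By the chain rule, one SGD step on the path values is
$$u^+=u-\eta g_u,\qquad a_j^+=a_j-\eta\Big(g_{a_j}-\frac{\langle b_j,g_{b_j}\rangle}{a_j}\Big),\qquad a_j^+b_j^+=a_jb_j-\eta\frac{g_{b_j}}{a_j}.\tag{1}$$
This is Quotient SGD (Eqs. (6) and (8) of Anonymous). The run stops if some $a_j$ equals zero.

Throughout, the minibatches are i.i.d., and $g$ is bounded on compact sets uniformly in $S$. The learning rates are deterministic and satisfy
$$0\le 1/\eta_{t+1}-1/\eta_t\le1.\tag{2}$$
This includes constant rates and $\eta_t=(t+t_0)^{-\beta}$ with $0<\beta\le1\le t_0$.

For a compact set $\mathcal K$, let $\tau$ be the first time at which the run has stopped or is outside $\mathcal K$. The positive constants $c,C$ may change from line to line. They depend on the problem and on $\mathcal K$, but not on the learning rates.

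### 2.2 Related Works

Anonymous and Meng et al. (2019) prove that skeleton path values are coordinates when the weights are nonzero, and evaluate the algorithm experimentally. Zhu et al. (2020) construct such paths for more general graphs. We know of no earlier convergence theorem for (1) that allows a skeleton weight to approach zero. Standard bounds (Ghadimi & Lan (2013)) do not apply, because the smoothness constant and the gradient variance both blow up at a wall.

The closest mechanism is the growth of the norm of a scale-invariant parameter under SGD (Arora et al. (2019); Ziyin et al. (2024)), which can be balanced by weight decay (Li et al. (2020)). Lemma 3.1 is a version of that Pythagorean identity. In our setting the loss is not invariant under scaling a block, and it supplies the inward force itself.

Noise can also attract SGD to invariant subnetworks (Chen et al. (2023)), and stochastic subgradient iterates can separate from their flow (Li (2026)). Our traps persist as the learning rate vanishes, at points where the loss is smooth in the weights and has nonzero gradient. Sakai & Ichikawa (2026) explain sign persistence in ordinary training by the rarity of returns to zero. Here a weight can converge to zero, be pushed toward the other side forever, and never cross.

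Our proofs use an exponential drift argument in the style of Hajek (1982) and the noise-filtering device of Tsitsiklis (1994). The Lyapunov function was suggested by the boundedness of projections applied in arbitrary order (Aharoni et al. (1984); Meshulam (1996)). Unlike in two-timescale stochastic approximation (Borkar (1997)), our timescales are random and have no fixed order.

## 3 Barriers in the Quotient Space

### 3.1 An Exact Identity

Fix a strand and drop its index. Put $N=\sqrt{1+|b|^2}$ and $r=aN$, so that $|r|$ is the length of the block $(a,ab)$. The coordinates $y=(u,r,b)$ are smooth across the walls. In them the minibatch gradient is
$$\gamma_u=g_u,\qquad\gamma_r=g_a/N,\qquad\gamma_b=g_b-ag_ab/N^2.$$

**Lemma 3.1** *Let $s=\eta/a^2$, $q=\langle b,g_b\rangle-ag_a$, $P=\mathrm{Id}+bb^\top$ and $Q=\gamma_b^\top P\gamma_b$. Then*
$$a^+=a(1+sq),\qquad b^+=b-\frac{sP\gamma_b}{1+sq},\qquad(r^+)^2=(r-\eta\gamma_r)^2+\frac{\eta^2Q}{a^2}.\tag{3}$$

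Thus $b$ learns at the rate $s=\eta/a^2$. The length $|r|$ takes an ordinary gradient step, followed by an outward push of order $\eta^2Q/|r|^3$. The two are comparable when $|r|\asymp\eta^{1/3}$.

### 3.2 Freezing of Signs

On the wall, the mean of $Q$ for strand $j$ equals
$$\Sigma_j(x)=\mathbb E\big[|g_{b_j}|^2+\langle b_j,g_{b_j}\rangle^2\big].$$

**Definition 3.2** *A point $x$ is **noisy** if $\liminf_{x'\to x}\Sigma_j(x')>0$ for every $j$ with $a_j=0$. The limit inferior includes $x'=x$.*

The following theorem requires neither smoothness nor convexity.

**Theorem 3.3** *Let $\mathcal K$ be a compact set of noisy points and let $c_0>0$. There are $c_1,c,C,\bar\eta>0$ such that the following holds when $\eta_0\le\bar\eta$. Call a time $t<\tau$ **safe** if $\min_j|a_{j,t}|\ge c_1\eta_t^{1/3}$.*

*(a) A step taken at a safe time preserves the sign of every $a_j$ and has length at most $C\eta_t^{1/3}$.*

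*(b) For every $t$,*
$$\Pr(t<\tau\text{ and }t\text{ is not safe})\le C_0\exp(-c\eta_t^{-2/3}).$$
*One can take $C_0=C$ if $\min_j|a_{j,0}|\ge c_0\eta_0^{1/3}$, and $C_0=C\exp(C\eta_0^{-2/3})$ in any case.*

For polynomially decaying rates these probabilities are summable. With a small initial rate, the signs are then frozen with high probability for as long as the run stays in $\mathcal K$.

### 3.3 Other Choices of Skeleton Paths

The definition in Anonymous allows any set $\mathcal B$ of paths whose edge-incidence vectors form a basis for the span of all paths. By Theorem 3.4 there, $|\mathcal B|=\#\text{weights}-H$. Call an edge *private* if it lies on exactly one path of $\mathcal B$, and *shared* otherwise.

**Theorem 3.4** *Let $d,d',h\ge2$, and let $\mathcal B$ be any set of skeleton paths.*

*(a) Let the edge $e$ lie on $k$ paths of $\mathcal B$. Near any network whose only zero weight is $w_e$, the quotient space has smooth coordinates $(u,a,b)$, with $b\in\mathbb R^{k-1}$, in which the values of $\mathcal B$ are $(u,a,ab)$. Here $a$ is $w_e$ times a nonvanishing smooth factor.*

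*(b) At least $H+h$ edges are shared. The Skeleton Method attains this bound.*

At a private edge the algorithm is therefore ordinary SGD in coordinates that are smooth across $w_e=0$. At a shared edge it is locally (1) with one strand, so Theorem 3.3 and the results of Section 4 apply there.

## 4 Convergence of Quotient SGD

### 4.1 The Sign-Constrained Problem

For $\omega\in\{\pm1\}^h$, let $O_\omega=\{x:\omega_ja_j\ge0\text{ for all }j\}$. On $O_\omega$ define
$$R_\omega(x)^2=|\nabla_uF|^2+|\nabla_bF|^2+\sum_j\min\{\omega_ja_j,\ \omega_j\partial_{a_j}F\}^2.$$
This residual vanishes exactly at the KKT points of $F$ on $O_\omega$.

**Definition 4.1** *A noisy point $x$ is **regular** if:*

1. *near $x$, $F$ is $C^2$, $\mathbb Eg=\nabla F$, and each $\Sigma_j$ is continuous;*
2. *the Hessian of $F$ at $x$ in the variables $(b_j)_{j\in J(x)}$ is positive definite, where $J(x)=\{j:a_j=0,\ \nabla_{b_j}F(x)=0\}$.*

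Regular points form an open set. The second condition is vacuous away from the walls. For one hidden layer and the squared loss, it says that the features of the neurons in $J(x)$ are linearly independent.

**Theorem 4.2** *Let $\mathcal K$ be a compact set of regular points and let $c_0>0$. There are $c,C>0$ with the following property. Suppose $\min_j|a_{j,0}|\ge c_0\eta_0^{1/3}$, and let $\omega$ be the initial sign pattern. Let $\delta\in(0,1)$ and $T\le\infty$, and let $\varepsilon_t>0$ be nonincreasing with*
$$\eta_t^{1/3}\log\frac{t+2}{\delta}\le\varepsilon_t^2\le c\qquad(t\le T).$$
*With probability at least $1-\delta$, all times $t\le T$ before $\tau$ are safe, and any two such times $t_1\le t_2$ satisfy*
$$F(x_{t_2})+c\sum_{t=t_1}^{t_2-1}\eta_tR_\omega(x_t)^2\le F(x_{t_1})+C\varepsilon_{t_1}+C\sum_{t=t_1}^{t_2-1}\eta_t\varepsilon_t^2.\tag{4}$$

For example, take $\eta_t=T^{-3/4}$ with $T$ large. With probability at least $1-\delta$, either $\tau\le T$ or
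$$\frac1T\sum_{t<T}R_\omega(x_t)^2\le CT^{-1/4}\log(T/\delta).$$

The usual descent lemma does not give (4). Near a wall its second-order error is $s^2\asymp\eta^{2/3}$ per step, which exceeds the progress of order $\eta$ made by the other variables. We instead construct a Lyapunov function that is exactly independent of each fast block once that block is near equilibrium.

**Theorem 4.3** *Let $\eta_t=(t+t_0)^{-\beta}$ with $3/4<\beta\le1$.*

*(a) Almost surely, if the run is infinite and bounded and its limit points are regular, then its sign pattern is eventually a constant $\omega$, $F(x_t)$ converges, and $R_\omega(x_t)\to0$.*

*(b) Let $U$ be a bounded open set whose closure consists of regular points. Let $x_0\in U$ be interior to $O_\omega$, and suppose $F>F(x_0)$ on $\partial U\cap O_\omega$. With probability tending to $1$ as $t_0\to\infty$, the run stays in $\overline U\cap O_\omega$ forever. Thus (a) holds with the initial signs.*

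### 4.2 The Central Path

**Theorem 4.4** *With the rates of Theorem 4.3, the following holds almost surely on the event that $x_t$ converges to a regular point $x^*$. For each $j$ with $\lambda_j:=|\partial_{a_j}F(x^*)|>0$,*
$$\frac{|a_{j,t}|^3}{\eta_t}\longrightarrow\frac{\Sigma_j(x^*)}{2\lambda_j}.\tag{5}$$
*If there is such a $j$, then also*
$$\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_t^{1/3}R_\omega(x_t)^2}{\sum_{t<T}\eta_t^{2/3}}>0.\tag{6}$$

By (5), $|a_{j,t}|$ is asymptotic to the minimizer over $a>0$ of
$$\lambda_ja+\frac{\eta_t\Sigma_j(x^*)}{4a^2}.$$
This is the central path of a barrier method (Fiacco & McCormick (1968)), with the learning rate as the barrier parameter. By (6), the squared residual is not $o(\eta_t^{1/3})$. The noise floor in Theorem 4.2 is therefore sharp up to its logarithm.

## 5 Examples

Both examples use the squared loss, any fixed batch size, and the rates of Theorem 4.3. "With high probability" means with probability tending to $1$ as $t_0\to\infty$.

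The first is the network in Figure 1(a) of Anonymous, namely $\xi\mapsto(1,b)\langle w,\xi\rangle_+$ with $w=(a,u)\in\mathbb R^2$. Let $\xi$ be uniform on the circle of radius $\sqrt2$. Let the label be $(\langle w^\circ,\xi\rangle_+,\zeta)$, where $w^\circ=(1,1)/\sqrt2$ and $\zeta$ is an independent random sign. The optimal loss is $1$, and the zero network has loss $3/2$.

**Proposition 5.1** *Start from any point with $a<0$ and loss below $3/2$. With high probability, SGD on $(u,a,b)$ converges to the global minimizer, whereas Quotient SGD has limiting loss above $1.2$ and none of its limit points is critical.*

The two algorithms freeze the same second-layer weight. The failure is therefore not caused by the sign that Quotient SGD fixes by design.

**Proposition 5.2** *Let $d\ge h\ge3$, $d'\ge2$ and $L\ge2$. There are a finite training set and open balls $U'\subset U$ such that $F$ is strongly convex on $\overline U$, and $U'$ contains a global minimizer and meets the interior of every $O_\omega$. From any $x_0\in U'$ interior to $O_\omega$, Quotient SGD converges with high probability to the minimizer of $F$ on $\overline U\cap O_\omega$. For all but one of the $2^h$ patterns $\omega$, this limit is not a critical point.*

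## 6 Conclusion

Under minibatch noise, Quotient SGD is an interior-point method for sign constraints that its definition does not state. The constraints come from edges shared between skeleton paths. The additional walls disappear if one descends on the ratios $b_j$ of path values, which are also invariant under rescaling.

Sign freezing holds for nonsmooth losses, but our convergence theorems require regular limit points. They do not cover limits on activation boundaries, or wall points where the noise vanishes, as in full-batch training at stationarity. We also have not tracked how the constants depend on the size of the network.

## References

R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 1984.

Anonymous. Optimization of ReLU neural networks using quotient stochastic gradient descent. Manuscript under double-blind review.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

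V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

Z. Li, K. Lyu, and S. Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *NeurIPS*, 2020.

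Q. Meng, S. Zheng, H. Zhang, W. Chen, Q. Ye, Z.-M. Ma, N. Yu, and T.-Y. Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. *ICLR*, 2019.

R. Meshulam. On products of contractions. *Discrete Math.*, 1996.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

A. Sakai and Y. Ichikawa. Sign lock-in: Randomly initialized weight signs persist and bottleneck sub-bit model compression. arXiv:2602.17063, 2026.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.

J. Zhu, Q. Meng, W. Chen, Y. Wang, and Z. Ma. Constructing basis path set by eliminating path dependency. arXiv:2007.00657, 2020.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

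Equation (1) says that $(a^+,a^+b^+)=a(1+sq,\ b-sg_b)$. Since $Pb=N^2b$, we have $P\gamma_b=g_b+qb$, which gives the first two formulas. Taking squared lengths gives
$$(r^+)^2=r^2-2\eta ag_a+\eta^2(q^2+|g_b|^2)/a^2.$$
Now use $ag_a=r\gamma_r$ and $Q=\langle\gamma_b,g_b+qb\rangle=|g_b|^2+q^2-a^2\gamma_r^2$. If $a^+=0$, the last formula in (3) still holds with $|r^+|$ read as the length of the new block. ∎

### A.2 Proof of Theorem 3.3

Fix a strand. On $\mathcal K$, the variable $Q$ is bounded and $\mathbb EQ=\Sigma+O(|a|)$. By compactness there are $q_0,p_0,\bar a>0$ such that $\Pr(Q\ge q_0)\ge p_0$ whenever $x\in\mathcal K$ and $|a|\le\bar a$.

Let $G$ bound $|\gamma_r|$ on $\mathcal K$. Choose $\theta>0$, then $M>0$, then $0<k\le\min(c_0,1)$, so that
$$(1-p_0)e^{\theta(G+1)}\le1-\frac{p_0}2,\qquad e^{\theta(1-M)}\le\frac{p_0}4,\qquad 2(G+M)k^3\le\frac{q_0}2.$$
Take $\bar\eta\le1$ with $\bar\eta^{1/3}\le\bar a$ and $M^2\bar\eta^{2/3}\le q_0/2$.

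By (3), every step from $\mathcal K$ has $|r^+|\ge|r|-G\eta$. If $|r|\le k\eta^{1/3}$ and $Q\ge q_0$, then
$$(r^+)^2\ge r^2-2G\eta|r|+\eta^2q_0/r^2\ge(|r|+M\eta)^2,$$
because $q_0\ge2(G+M)|r|^3/\eta+M^2r^2$.

Put $Z_t=k\eta_t^{-2/3}-|r_t|/\eta_t$. By (2), for $t<\tau$,
$$Z_{t+1}-Z_t\le1-(|r_{t+1}|-|r_t|)/\eta_t.$$
This increment is at most $G+1$. When $Z_t\ge0$, it is at most $1-M$ with conditional probability at least $p_0$. Hence $m_t=\mathbb E[e^{\theta Z_t};t<\tau]$ satisfies
$$m_{t+1}\le(1-p_0/4)m_t+e^{\theta(G+1)},$$
so $m_t\le e^{\theta Z_0}+C$.

Set $c_1=k/(2\max_j\max_{\mathcal K}N_j)$. If $|a_t|<c_1\eta_t^{1/3}$, then $Z_t\ge k\eta_t^{-2/3}/2$. Markov's inequality and a union bound over strands give (b), since $Z_0\le k\eta_0^{-2/3}$ always, and $Z_0\le0$ when $|a_0|\ge c_0\eta_0^{1/3}$.

At a safe time, $s\le\eta^{1/3}/c_1^2$. After decreasing $\bar\eta$ we have $|sq|\le1/2$, and (a) follows from (3). ∎

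### A.3 Proof of Theorem 3.4

(a) At each hidden node choose an outgoing edge other than $e$. Working backward through the layers, there is a unique positive rescaling that makes these $H$ weights $\pm1$. The other $n=|\mathcal B|$ weights are then local coordinates on the quotient.

The $n\times n$ incidence matrix of $\mathcal B$ on these edges is invertible. Indeed, any linear combination of paths conserves flow at hidden nodes. If it vanishes on the $n$ free edges, then, working forward, it vanishes on the chosen edges too, and so is trivial.

Let $v_1,\dots,v_k$ be the values of the paths of $\mathcal B$ through $e$. Put $a=v_1$ and $b=(v_2,\dots,v_k)/v_1$, and let $u$ list the other values. The exponent matrix of these monomials comes from the incidence matrix by row operations, so it is invertible. Only $a$ involves $w_e$. Hence the exponent matrix of $(u,b)$ in the other $n-1$ weights is invertible. Those weights are nonzero, so $(u,b)$ is a local diffeomorphism of them, and $a$ is $w_e$ times a nonzero monomial.

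(b) Suppose all edges entering a hidden node $v$ are private. Take $\pi\in\mathcal B$ through $v$, and a path $\pi'$ that enters $v$ by the same edge but leaves by a different one. Expand $\pi'$ in $\mathcal B$. The private incoming edges force the coefficient of $\pi$ to be $1$, and the coefficients of all other basis paths through $v$ to be $0$. Then $\pi'$ leaves $v$ by the same edge as $\pi$, a contradiction.

So each hidden node has a shared incoming edge and, by symmetry, a shared outgoing edge. Counting the former at all hidden nodes and the latter in the last hidden layer gives $H+h$ edges. In the Skeleton Method only the $Lh=H+h$ skeleton edges can be shared. ∎

## Appendix B: Proof of Theorem 4.2

Replacing $a_j$ by $-a_j$ preserves the form of (1), so assume $\omega=(1,\dots,1)$. We work in the coordinates $y=(u,r,b)$ and write
$$f(y)=F(x),\qquad\nabla_j=\nabla_{b_j},\qquad s_j=\eta/a_j^2,\qquad R=R_\omega.$$
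Let $\mathcal K_+$ be the image of $\mathcal K\cap O_\omega$. On this set $s_j\ge c\eta$.

### B.1 Removing the Noise

**Lemma B.1** *Let $\mu_t\le1$ be determined by the past, with $\eta_t\le\mu_t\le C\eta_t^{1/3}$. Let $\zeta_t$ be vector martingale differences with $|\zeta_t|\le C\mu_t$. Define $e_0=0$ and $e_{t+1}=(1-\mu_t)e_t+\zeta_t$. With probability at least $1-\delta$, for all $t$,*
$$|e_t|^2\le C'\eta_t^{1/3}\log((t+2)/\delta).$$

*Proof.* Let $X_t$ be one coordinate of $e_t/\eta_t^{1/6}$. By (2), $X_{t+1}=(1-\mu')X_t+\zeta'$, where $\mu'\in[\mu_t/2,\mu_t]$ is determined by the past, $\zeta'$ is conditionally centered, and $|\zeta'|^2\le C\mu'$. For real $\lambda$, Hoeffding's lemma and convexity give
$$\mathbb E[e^{\lambda X_{t+1}}\mid\text{past}]\le e^{(1-\mu')\lambda X_t+\mu'C\lambda^2}\le e^{\lambda X_t}+e^{C\lambda^2}.$$
Thus $\mathbb Ee^{\lambda X_t}\le(t+1)e^{C\lambda^2}$, and $\Pr(|X_t|\ge v)\le2(t+1)e^{-v^2/(4C)}$. Take a union bound over times and coordinates. ∎

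The hypothesis of Theorem 4.2 makes $\eta_t^{-2/3}$ at least a large multiple of $\log((t+2)/\delta)$. By Theorem 3.3, all times $t\le T$ before $\tau$ are safe with probability at least $1-\delta/2$. At these times (3) gives
$$b_j^+=b_j-s_jP_j\gamma_{b_j}+O(s_j^2),\qquad r_j^+=r_j-\eta\gamma_{r_j}+p_j,$$
where $s_j\le C\eta^{1/3}$ and
$$0\le p_j=\frac{\eta^2Q_j}{a_j^2(r_j^++r_j-\eta\gamma_{r_j})}\le\frac{C\eta^2}{r_j^3}\le C\eta.\tag{7}$$

Apply Lemma B.1 to each block:

- for $(u,r)$, use rate $\eta$ and noise $\eta(\gamma-\nabla f)_{u,r}$;
- for $b_j$, use rate $s_j+\eta$ and noise $s_jP_j(\gamma_{b_j}-\nabla_jf)$.

From $\tau$ or the first unsafe time onward, use rate $\eta$ and zero noise instead.

Put $z_t=y_t+e_t$, and multiply the sequence $\varepsilon_t$ by a large constant. With probability at least $1-\delta$, every time under consideration has $|z-y|\le\varepsilon$ and $\eta\le\varepsilon^6$. Every step between two such times has $|z^+-y|\le\varepsilon$. The noise cancels in $\Delta=z^+-z$, leaving
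$$\begin{aligned}\Delta_u&=-\eta\big(\nabla_uf(y)+O(\varepsilon)\big),\\ \Delta_{b_j}&=-s_j\big(P_j\nabla_jf(y)+O(\varepsilon)\big),\\ \Delta_{r_j}&=-\eta\big(\alpha_j+O(\varepsilon)\big)+p_j,\qquad\alpha_j:=\partial_{r_j}f(y).\end{aligned}\tag{8}$$
The rest of the proof is deterministic.

### B.2 The Lyapunov Function

For nonempty $J\subseteq[h]$, let
$$\mathcal Z_J=\{y\in\mathcal K_+:r_j=0,\ \nabla_jf(y)=0\text{ for all }j\in J\}.$$
When $r_J=0$, the functions $f$ and $F$ have the same derivatives in $b_J$. By regularity and compactness, $f$ is uniformly strongly convex in $b_J$ near $\mathcal Z_J$.

On a smaller neighborhood of $\mathcal Z_J$, let $\pi_Jz$ be the unique nearby minimizer of $f$ obtained by varying only $b_J$, and put $\Phi_J=f\circ\pi_J$. The implicit function theorem and strong convexity give
$$\nabla\Phi_J=\nabla f\circ\pi_J,\qquad|\pi_Jz-z|^2\le C(f-\Phi_J)(z)\le C'|\nabla_Jf(z)|^2.\tag{9}$$
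In particular $\Phi_J$ is $C^2$, and $\nabla_j\Phi_J=0$ for $j\in J$. Put $\Phi_\emptyset=f$.

Call $J$ *available* at $z$ if $|r_j(z)|\le\rho$ and $|\nabla_jf(z)|\le\rho$ for all $j\in J$. By compactness we can fix $\rho>0$ so that, whenever $J$ is available at a point within $\rho$ of $\mathcal K_+$, the function $\Phi_J$ is defined on a ball of fixed radius around that point.

Fix a Lipschitz function $\psi:\mathbb R\to[0,1]$ that is $0$ below $\rho/4$ and $1$ above $\rho/2$. For $I\subseteq[h]$, let $T_I$ replace each $r_j$ with $j\in I$ by
$$\phi(r_j)=\max(r_j,3\varepsilon)+\varepsilon.$$
Note that $\varepsilon\le\phi(r)-r\le5\varepsilon$ for $r\ge-\varepsilon$.

For $z$ within $\varepsilon$ of $\mathcal K_+$, define
$$W_{I,J}(z)=\Phi_J(T_Iz)+\varepsilon^2\Big(\Lambda^{|J|}+M|I|-\Lambda^h\sum_{j\in J}\psi(r_j(z))\Big),$$
$$V_\varepsilon(z)=\max\{W_{I,J}(z):I\subseteq[h],\ J\text{ available at }z\}.$$
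We will choose $\Lambda$ large, then $M$ large, and finally require $\varepsilon$ to be small. Since $\Phi_J\le f$ and availability does not depend on $\varepsilon$,
$$|V_\varepsilon-f|\le C\varepsilon,\qquad|V_\varepsilon-V_{\varepsilon'}|\le C|\varepsilon-\varepsilon'|\tag{10}$$
wherever the terms are defined.

**Lemma B.2** *Every step described in (8) satisfies*
$$V_\varepsilon(z^+)\le V_\varepsilon(z)-c\eta R^2-c\sum_js_j\big(|\nabla_jf(y)|^2-C\varepsilon^2\big)_++C\eta\varepsilon^2.\tag{11}$$

*Proof.* Let $(I,J)$ attain the maximum at $z^+$, and put $\theta=\varepsilon\Lambda^{|J|/2}$. In this proof, $O(\cdot)$ hides only constants independent of $\Lambda$ and $M$, while $C$ may depend on both.

*Step 1: the blocks in $J$ are near equilibrium.* Comparison with $(I,\emptyset)$ gives
$$(f-\Phi_J)(T_Iz^+)+\varepsilon^2\Lambda^h\sum_{j\in J}\psi(r_j(z^+))<\theta^2\le\varepsilon^2\Lambda^h.$$
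Hence $r_j(z^+)<\rho/2$ for $j\in J$. By (9), at every point $w$ within $O(\varepsilon)$ of $y$,
$$|\nabla_Jf(w)|=O(\theta),\qquad\nabla\Phi_J(w)=\nabla f(y)+O(\theta).\tag{12}$$
For small $\varepsilon$, the set $J$ is therefore also available at $z$. The $\psi$ terms change by at most $C\eta\varepsilon^2$ in one step, by (7) and (8). The mean value theorem gives
$$V_\varepsilon(z^+)-V_\varepsilon(z)\le W_{I,J}(z^+)-W_{I,J}(z)\le\langle v,T_Iz^+-T_Iz\rangle+C\eta\varepsilon^2,$$
where $v=\nabla f(y)+O(\theta)$ and $v_{b_j}=0$ for $j\in J$. We bound the inner product block by block. The block $u$ contributes at most $-\eta|\nabla_uf|^2/2+C\eta\varepsilon^2$.

*Step 2: the blocks $b_j$.* If $j\in J$, the contribution is zero, and $|\nabla_jf(y)|\le C\varepsilon$. If $j\notin J$, then $P_j\succeq\mathrm{Id}$ and (8) bound the contribution by
$$-s_j\big(|\nabla_jf(y)|^2/2-O(\theta^2)\big).\tag{13}$$
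When $r_j(z^+)>\rho/4$, we have $s_j=O(\eta)$, so the error in (13) is at most $C\eta\varepsilon^2$.

Suppose instead that $r_j(z^+)\le\rho/4$, and let $J'=J\cup\{j\}$. If $J'$ is unavailable at $z^+$, then $|\nabla_jf(y)|\ge\rho/2$. If it is available, comparison with $(I,J')$, followed by (9) and (12), gives
$$(\Lambda-1)\theta^2\le(\Phi_J-\Phi_{J'})(T_Iz^+)\le(f-\Phi_{J'})(T_Iz^+)=O\big(|\nabla_jf(y)|^2+\theta^2\big).$$
For $\Lambda$ large and $\varepsilon$ small, either alternative makes (13) at most $-s_j|\nabla_jf(y)|^2/4$.

In every case, $b_j$ contributes at most
$$-\tfrac14s_j\big(|\nabla_jf(y)|^2-C\varepsilon^2\big)_++C\eta\varepsilon^2.$$

*Step 3: the coordinates $r_j$.* If $j\notin I$, comparison with $(I\cup\{j\},J)$ and the mean value theorem give $\alpha_j\le-M\varepsilon/5+O(\theta)$. Take $M$ to be a large multiple of $\Lambda^{h/2}$. Then $v_{r_j}\le0$, so $v_{r_j}p_j\le0$. The contribution is at most $-\eta\alpha_j^2/2+C\eta\varepsilon^2$.

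If $j\in I$, comparison with $(I\setminus\{j\},J)$ gives $\alpha_j\ge-C\varepsilon$. The change in $\phi(r_j)$ is $\kappa\Delta_{r_j}$ for some $\kappa\in[0,1]$. We can take $\kappa=0$ if $r_j(y)\le2\varepsilon$, and $\kappa=1$ if $r_j(y)\ge4\varepsilon$.

When $\kappa>0$, (7) gives $p_j=O(\eta^2/\varepsilon^3)=O(\eta\varepsilon)$. So the contribution is at most $-\kappa\eta\alpha_j^2/2+C\eta\varepsilon^2$. When $\kappa<1$, we also have $|\min(r_j(y),\alpha_j)|\le C\varepsilon$.

Since $r_j(y)\ge0$, we have $|\min(r_j(y),\alpha_j)|\le|\alpha_j|$. In every case, therefore, $r_j$ contributes at most
$$-\tfrac12\eta\min(r_j(y),\alpha_j)^2+C\eta\varepsilon^2.$$

*Step 4: the residual.* We have
$$r_j=a_jN_j,\qquad\alpha_j=\partial_{a_j}F/N_j,\qquad\nabla_{b_j}F=\nabla_jf+r_j\alpha_jb_j/N_j^2.$$
Also $|r_j\alpha_j|\le C|\min(r_j,\alpha_j)|$ on $\mathcal K_+$. Hence
$$R^2\le C\Big(|\nabla_uf|^2+\sum_j|\nabla_jf|^2+\sum_j\min(r_j,\alpha_j)^2\Big),$$
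and the reverse bound holds with another constant. Add all the contributions, and use $s_j\ge c\eta$ on half of each term from Step 2. This gives (11). ∎

Sum (11) from $t_1$ to $t_2-1$. By (10) and monotonicity, the changes in $\varepsilon_t$ cost at most $C\varepsilon_{t_1}$ in total. So does replacing $V_{\varepsilon_t}(z_t)$ by $f(y_t)$ at the two ends. This proves (4). It also shows that the left side of (4) may include the extra term
$$c\sum_{t=t_1}^{t_2-1}\sum_js_{j,t}\big(|\nabla_jf(y_t)|^2-C\varepsilon_t^2\big)_+.\tag{14}$$
∎

## Appendix C: Proofs of Theorems 4.3 and 4.4

### C.1 Proof of Theorem 4.3

Since $\beta>3/4$, we can choose $\nu$ with $(1-\beta)/2<\nu<\beta/6$. Put $\varepsilon_t=(t+t_0)^{-\nu}$. Then $\sum_t\eta_t\varepsilon_t^2<\infty$. For fixed $\delta$, the condition on $\varepsilon_t$ in Theorem 4.2 holds once $t+t_0$ is large.

(a) Exhaust the open set of regular points by countably many compact sets. A run as in the statement eventually stays in one of them, say $\mathcal K$. Restart Theorem 3.3 at each large integer time and apply the Borel–Cantelli lemma. Almost surely, all large times of such a run are safe, so its signs are eventually constant.

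Let $E_n$ be the event that $x_t\in\mathcal K$ and $\min_j|a_{j,t}|\ge c_1\eta_t^{1/3}$ for all $t\ge n$. For large $n$, restart Theorem 4.2 at time $n$ with $c_0=c_1$. On $E_n$, outside probability $\delta$, it gives
$$\limsup F(x_t)\le\liminf F(x_t),\qquad\sum_t\eta_tR(x_t)^2<\infty,$$
and the series (14) converges. The events $E_n$ increase. Letting $n\to\infty$ and then $\delta\to0$ makes these conclusions almost sure.

Suppose a limit point $y^*$ has $R>0$, and let $J=J(y^*)$. Choose a small closed ball $B$ around $y^*$ such that:

- $R\ge c$ on the part of $B$ in the orthant;
- for each $j\notin J$, either $r_j\ge c$ on $B$ or $|\nabla_jf|\ge c$ on $B$;
- $y^*$ is the strict minimizer of $f$ among points of $B$ that differ from it only in $b_J$.

Over the times with $y_t\in B$, the sum of $\eta_t$ is finite. So is the sum of $s_{j,t}$ for each $j\notin J$, either because $s_j\le C\eta$ or by (14). Hence the coordinates outside $b_J$ move a finite total distance at those times. Since $\sum_t\eta_t=\infty$, the run leaves $B$ after every visit.

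Take times along which $y_t\to y^*$, and consider the next exit from $B$ after each. The step lengths tend to zero, so the exit points accumulate at some $y'\in\partial B$ that differs from $y^*$ only in $b_J$. This is impossible if $J$ is empty. Otherwise $f(y')>f(y^*)$, contradicting the convergence of the loss.

(b) Apply Theorem 4.2 with $\mathcal K=\overline U$. With probability at least $1-\delta$, all times before $\tau$ are safe and satisfy $F(x_t)\le F(x_0)+o(1)$, uniformly as $t_0\to\infty$.

If $\tau<\infty$, the last step lies in $O_\omega$, has length $o(1)$, and meets $\partial U$. For large $t_0$ this is impossible, because $F-F(x_0)$ has a positive lower bound on the compact set $\partial U\cap O_\omega$. ∎

### C.2 Proof of Theorem 4.4

By the previous proof and countability, we may fix $\mathcal K$, the final signs (taken positive), and $J=\{i:a_i^*=0\}$. The martingale differences below are set to zero unless $y_t\in\mathcal K_+$ is in a fixed small neighborhood of $\mathcal Z_J$ and $\min_i a_{i,t}\ge c_1\eta_t^{1/3}$. On the event considered, this changes only finitely many terms.

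Since $x^*$ is a KKT point, $J=J(x^*)$, and $\lambda_j>0$ implies $a_j^*=0$ and $\partial_{a_j}F(x^*)=\lambda_j$. Drop the index $j$ and put $X_t=r_t/\eta_t^{1/3}$, which is eventually at least $c_1$. By (2), (7) and $r_t\to0$,
$$X_{t+1}-X_t=\eta_t^{2/3}\Big(-\gamma_r+\frac{N^2Q}{2X_t^3}+o(1)\Big).$$
The sum of the first two terms in parentheses is bounded. Its conditional mean is $\Psi(X_t)+o(1)$, where
$$\Psi(X)=-\frac{\lambda}{N_*}+\frac{N_*^2\Sigma(x^*)}{2X^3},\qquad N_*=N(x^*).$$

Apply Lemma B.1 with rate $\eta_t^{2/3}$ to the centered part, with its sign reversed. It gives $e_t\to0$ almost surely, and $\tilde X_t=X_t+e_t$ satisfies
$$\tilde X_{t+1}-\tilde X_t=\eta_t^{2/3}\big(\Psi(\tilde X_t)+o(1)\big).$$
On $[c_1/2,\infty)$ the function $\Psi$ is bounded and strictly decreasing. The step sizes tend to zero and have infinite sum. So $\tilde X_t$ converges to the zero of $\Psi$, which satisfies $X^3=N_*^3\Sigma(x^*)/(2\lambda)$. As $a=r/N$, this proves (5).

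For (6), let $D=f-\Phi_J$. Near $y^*$ it is bounded and $C^2$, and its Hessian in $b_J$ is positive definite. By (9), $|\nabla D|\le CR$. For large $t$, the step $y_{t+1}-y_t$ has three properties:

- its conditional mean is $O(\eta^{1/3}R+\eta^{2/3})$;
- its components outside $b_J$ are $O(\eta)$;
- its $b_j$ component has conditional second moment at least $c\eta^{2/3}$, by (3), (5) and $\Sigma_j(x^*)>0$.

Since $R\to0$, Taylor's theorem gives
$$\mathbb E[D(y_{t+1})-D(y_t)\mid\text{past}]\ge c\eta_t^{2/3}-C\eta_t^{1/3}R(x_t)^2.$$
The increments of $D$ are $O(\eta_t^{1/3})$. By the martingale strong law, their centered sum up to time $T$ is $o(\sum_{t<T}\eta_t^{2/3})$. Summing and using the boundedness of $D$ proves (6). ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 5.1

Let $\varphi\in[0,\pi]$ be the angle between $w$ and $w^\circ$. The arc-cosine formula (Cho & Saul (2009)) gives
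$$F=\tfrac32+\tfrac12(1+b^2)|w|^2-|w|\kappa(\varphi),\qquad\kappa(\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi}.$$
This is $C^2$ for $w\ne0$, since the nonsmooth terms at $\varphi=0,\pi$ are of third order. Also $\partial_b^2F=|w|^2$, and the label noise gives $\Sigma\ge c|w|^2$. So every point with $w\ne0$ is regular.

For $F(x_0)<\ell<3/2$, let $U=\{F<\ell\}$. On $\overline U$ we have $|w|\ge3/2-\ell$ and $(1+b^2)|w|\le2$. Thus Theorem 4.3(b) applies.

A critical point in $\overline U$ has $b=0$ and
$$\pi w=\sin\varphi\,\frac{w}{|w|}+(\pi-\varphi)w^\circ.$$
This forces $\varphi\in\{0,\pi\}$, and hence $w=w^\circ$. Ordinary SGD is (1) with no strands and all coordinates placed in $u$. Theorem 4.3 therefore shows that it converges to this point with high probability.

Quotient SGD stays in $\overline U\cap\{a\le0\}$ with high probability. This set contains no critical point. On it $\varphi\ge\pi/4$, and $\kappa$ is decreasing, so $F\ge3/2-\kappa(\pi/4)^2/2>1.21$. ∎

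### D.2 Proof of Proposition 5.2

We first construct a point $x^*$ with all $a_j^*=0$ at which the outputs determine $x$ to first order. As in Rolnick & Kording (2020), we read the weights from the activation boundaries.

Choose $H$ vectors $(1,z_v)\in\mathbb R^h$, one for each hidden node $v$, with the $z_v$ generic on the unit sphere. Since $h\ge3$, any $h$ of them are linearly independent. Let $B_l$ be the matrix whose rows are the vectors of layer $l$. Define the weights as follows:

- $W_1$ is any matrix of rank $h$ with zero skeleton entries;
- $W_l=B_lB_{l-1}^{-1}$ for $2\le l<L$, whose entries are nonzero by Cramer's rule;
- $W_L$ is generic.

At an input $\xi$ with $W_1\xi=B_1(1,-z_v)^\top$, each hidden node $v'$ has pre-activation $1-\langle z_{v'},z_v\rangle$. This is zero for $v'=v$ and positive otherwise. Near that input the network has the form
$$\xi\mapsto A_v\xi+c_v\langle n_v,\xi\rangle_+.$$
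Here $n_v$ is the corresponding row of $\Pi_l=W_l\cdots W_1$, and $c_v\ne0$ because $W_L$ is generic. These properties survive rescaling the frozen weights to $\pm1$, which defines $x^*$.

Suppose a variation $\dot x$ has no first-order effect on the output at any input with nonzero pre-activations. Comparing the two sides of the boundary of $v$ gives $\dot c_vn_v^\top+c_v\dot n_v^\top=0$. So $\dot n_v$ is parallel to $n_v$, and $\dot\Pi_l=D_l\Pi_l$ for diagonal matrices $D_l$ when $l<L$. On the open cone where all nodes are active, we also get $\dot\Pi_L=0$.

The matrices $\Pi_l$ with $l<L$ have full row rank. It follows that
$$\dot W_l=D_lW_l-W_lD_{l-1},\qquad D_0=D_L=0.$$
The frozen weights are nonzero and do not vary. Working backward along each strand gives $D_l=0$ for all $l$, so $\dot x=0$. By finite dimensionality, finitely many inputs with nonzero pre-activations already make the output Jacobian injective at $x^*$.

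Choose $x^\circ$ near $x^*$ with all $a_j^\circ\ne0$. Give each of these inputs the $2^{d'}$ labels obtained by adding a vector of signs to the output of $x^\circ$. Then $x^\circ$ is a global minimizer of $F$.

For $x^\circ=x^*$, the Hessian at $x^*$ would be positive definite. By continuity, there are balls $U'\subset U$ centered at $x^*$ such that, for $x^\circ\in U'$ close enough to $x^*$:

- no pre-activation vanishes on $\overline U$, and the output Jacobian is injective there;
- $F$ is strongly convex on $\overline U$;
- $\min_{\partial U}F>\sup_{U'}F$.

The label noise and injectivity give $\Sigma_j>0$, so $\overline U$ consists of regular points. Theorem 4.3(b) now applies. By strong convexity, the only KKT point in $\overline U\cap O_\omega$ is the minimizer on that set, so the run converges to it. The only critical point in $\overline U$ is $x^\circ$, which belongs to exactly one $O_\omega$. ∎
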